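# Occupancy Thinning for Minimax Detection of Paths in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A path of slightly elevated measurements can be detected in a large planar grid however faint it is. In higher-dimensional lattices and regular trees, detection needs a signal of constant strength. Which of these behaviors occurs on a general network has remained open. In this paper, we prove minimax lower bounds that do not depend on the size of the network and use no coordinates, orientation or symmetry. They hold for bounded-degree networks with sufficient polynomial expansion, and for geometrically regular networks of any dimension above two. Together, they settle the question for all vertex-transitive graphs: arbitrarily faint paths are detectable if and only if the graph is recurrent. In particular, every transient vertex-transitive graph carries a random path with exponential intersection tails. We also show that the scan statistic is rate-optimal for small connected anomalies on expanding networks. Finally, we explain why transience alone is not enough without symmetry.

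## 1 Introduction

Many anomaly detection tasks take noisy measurements at the nodes of a network and ask whether some connected set of nodes has an elevated mean [2, 19, 22]. The basic model is the *trail* problem of Arias-Castro, Candès, Helgason and Zeitouni [3], in which the anomaly is an unknown path leaving a known source. A long path carries much evidence, but it can also take many shapes. The geometry of the network decides which effect prevails.

In the planar lattice, a trail of any fixed strength is detectable once it is long enough. In the binary tree and in lattices of dimension at least three, a constant signal is necessary at every length [3]. These lower bounds use a random path whose overlap with an independent copy has an exponential tail, a property known as *exponential intersection tails* (EIT) [4]. The known constructions rely on coordinates, a height function or a branching subtree [4, 5, 13, 17, 20]. This leaves an open question: which networks can hide a trail of constant strength? To our knowledge, the answer was unknown even for vertex-transitive graphs. There, EIT implies a nontrivial percolation transition, and this weaker statement was itself open until [11].

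Intuitively, the natural way to hide is to take every step at random. This fails even in high-dimensional lattices [6], because a long random walk occasionally crowds a region, and a test can search for such regions. What needs to be spread out is the path's *occupancy* of the network, at every location and scale. We enforce this by cutting out each crowded stretch and inserting a shortcut. The shortcuts are deterministic, so they might seem to make the path predictable. However, they can be chosen to lower the total cost of the path for all slowly varying cost functions at once. The hiding property then follows from a first-moment estimate for the original walk.

Our contributions are the following.

- Section 3 identifies networks that *can* hide a trail:
  - In Section 3.1, we bound the detection threshold of any network in terms of its random walk. The bound is independent of size whenever sets satisfy $|\partial S|\ge h|S|^{21/22}$.
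  - In Section 3.2, we reach every dimension above two for networks with regular volume growth and a Poincaré inequality.
  - In Section 3.3, we prove that transience, EIT and a nonvanishing detection threshold are equivalent on vertex-transitive graphs.
  - In Section 3.4, we determine the minimax rate for small connected anomalies at an unknown location.
- Section 4 describes the *limitations* of hiding. Recurrent networks never hide a trail (Section 4.1), and some transient networks do not either (Section 4.2).

Section 5 discusses related works, and Appendix A contains the proofs.

## 2 Preliminaries

**Notation.** Let $G=(V,E)$ be a connected simple graph with degrees at most $D$, where $D\ge2$. We write $B(x,r)$ for the closed ball in graph distance and $\partial S$ for the set of edges with exactly one endpoint in $S$. For a function $f$ and an edge $e=\{u,v\}$, let $|\nabla f(e)|=|f(u)-f(v)|$. A *walk* is a sequence of vertices in which consecutive terms are equal or adjacent. A *path* is a walk with distinct vertices, and we identify it with its vertex set. Erasing the loops of a finite walk gives a path with the same endpoints.

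**Minimax detection.** Let $\mathcal C$ be a finite family of finite vertex sets. Under $\mathbf P_0$ we observe independent variables $Y_v\sim N(0,1)$. Under $\mathbf P_S$, for $S\in\mathcal C$, the means on $S$ are raised to $\mu>0$. The minimax risk and the detection threshold are

$$
\mathrm{Risk}(\mu)=\inf_\varphi\Big[\mathbf P_0(\varphi=1)+\max_{S\in\mathcal C}\mathbf P_S(\varphi=0)\Big],\qquad \mu^*=\inf\{\mu:\mathrm{Risk}(\mu)\le 1/2\},
$$

where $\varphi$ ranges over all tests.

**Trails.** A *region* is a finite connected set $\Lambda\subsetneq V$ with a source $o\in\Lambda$. A *trail* is a path in $\Lambda$ from $o$ to a vertex that has a neighbor outside $\Lambda$. We write $\mu^*(\Lambda)$ for the threshold when $\mathcal C$ consists of all trails. Testing $Y_o$ alone shows that $\mu^*(\Lambda)\le2$, so a constant lower bound is tight in order.

**Dispersion.** A random set $\gamma$ is *$\lambda$-dispersed* if $\mathbb E\,e^{\lambda|\gamma\cap\gamma'|}\le2$, where $\gamma'$ is an independent copy. An infinite graph has EIT if some random infinite path from a fixed vertex is $\lambda$-dispersed for some $\lambda>0$.

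For any random $\gamma\in\mathcal C$, the second-moment bound [3, Eq. (2.19)] states that

$$
\mathrm{Risk}(\mu)\ge1-\tfrac12\sqrt{\mathbb E\,e^{\mu^2|\gamma\cap\gamma'|}-1}.
$$

If $\gamma$ is $\lambda$-dispersed and $\mu^2\le\lambda$, convexity bounds this expectation by $1+\mu^2/\lambda$. Hence

$$
\mathrm{Risk}(\mu)\ge1-\frac{\mu}{2\sqrt\lambda}\quad\text{for }\mu\le\sqrt\lambda,\qquad\text{and so}\qquad\mu^*\ge\sqrt\lambda. \tag{1}
$$

The same reasoning covers non-Gaussian noise. If the observations have law $\nu_1$ on the anomaly and $\nu_0$ elsewhere, one replaces $e^{\mu^2}$ by $1+\chi^2(\nu_1\|\nu_0)$.

**Killed walks.** A *killed walk* on a finite set $\Lambda\subseteq V$ is given by a symmetric, irreducible, substochastic matrix $P$ with some row sum below one. We require $P(x,y)=0$ unless $x$ and $y$ are equal or adjacent. The trajectory is $X_0,\dots,X_\zeta$, and functions of $X_t$ are set to zero for $t>\zeta$. Define

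$$
H(P)=\sup_{t\ge0}\ \max_{x,y\in\Lambda}\ (t+1)^{11}P^t(x,y)\in[1,\infty).
$$

The main example is the *exit walk* $P_\Lambda$ of a region. It crosses each incident edge with probability $1/(2D)$, otherwise stays in place, and is killed when it leaves $\Lambda$.

## 3 Networks That Hide a Trail

In this section, we give two constructions of dispersed paths. The first needs high dimension and nothing else. The second needs regular geometry and works in every dimension above two. We then derive their consequences for detection.

### 3.1 High-Dimensional Networks

**Theorem 3.1.** *Let $P$ be a killed walk started at any vertex. There is a deterministic rule that turns its trajectory into a path $\gamma$ from $X_0$ to $X_\zeta$ that is $\lambda$-dispersed with $\lambda=H(P)^{-1/3}/500$. In particular, every region satisfies*

$$
\mu^*(\Lambda)\ge\frac{H(P_\Lambda)^{-1/6}}{23}.
$$

The proof, in Appx. A.1, measures proximity by hitting probabilities instead of graph distance. Whenever the trajectory spends too much time near a vertex $x$, we replace everything between its first and last nearby visits by a shortcut through $x$. This decreases the total weight for every weight function that varies slowly in the same sense. The final path is thin around every vertex. A small power of the probability of hitting a thin set is one such weight, and the random walk accumulates little of it.

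The quantity $H$ is controlled by expansion, which gives a purely combinatorial condition. The proof is in Appx. A.2.

**Corollary 3.2.** *If $|\partial S|\ge h|S|^{21/22}$ for all $S\subseteq\Lambda$, then $\Lambda$ has a $\lambda$-dispersed trail with $\lambda=c\,(h/D)^{22/3}$, where $c>0$ is an absolute constant. Thus $\mu^*(\Lambda)$ is bounded below independently of the size of $\Lambda$.*

This condition is much weaker than being an expander, since $|\partial S|/|S|$ may tend to zero polynomially. The volume of balls may also vary arbitrarily from place to place, subject to the condition.

### 3.2 Regular Networks of Dimension Above Two

An infinite graph is *geometrically regular of dimension $d$* if there is $A\ge1$ such that, for all $x$, all $r\ge1$ and all $f:V\to\mathbb R$,

$$
A^{-1}r^d\le|B(x,r)|\le Ar^d,\qquad \min_{a\in\mathbb R}\sum_{v\in B(x,r)}(f(v)-a)^2\le Ar^2\sum_{e\subseteq B(x,Ar)}|\nabla f(e)|^2. \tag{2}
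$$

The second condition is the Poincaré inequality.

**Theorem 3.3.** *If $G$ is geometrically regular of dimension $d>2$, then there is $\lambda=\lambda(A,d)>0$ such that every region has a $\lambda$-dispersed trail.*

The proof, in Appx. A.3, builds the path from coarse scales to fine ones. At each scale, we displace its waypoints independently and reconnect them along electrical flows. Two copies that are close at one scale produce, on average, less than one close pair at the next. Their overlap therefore behaves like a subcritical branching process. The restriction $d>2$ is sharp, as Section 4.1 shows.

### 3.3 A Dichotomy for Vertex-Transitive Networks

A graph is vertex-transitive if its automorphisms can take any vertex to any other. For these graphs, the two constructions cover every transient case.

**Theorem 3.4.** *Let $G$ be an infinite, connected, vertex-transitive graph of finite degree. The following are equivalent:*

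1. *Simple random walk on $G$ is transient.*
2. *$G$ has EIT.*
3. *$\inf_n\mu^*(B(o,n))>0$.*

*If they fail, then for every fixed $\mu>0$ the minimax risk on $B(o,n)$ tends to zero.*

The proof is in Appx. A.4. By the theorems of Gromov and Trofimov, a transitive graph either grows faster than every polynomial or has regular polynomial growth. Corollary 3.2 treats the first case and Theorem 3.3 the second. Table 1 places these results next to the earlier ones.

| Network | Threshold in large regions | Reference |
|---|---|---|
| Planar lattice | Tends to zero | [3] |
| Binary tree, lattices of dimension at least three | Constant | [3, 4] |
| Any network with expansion exponent $21/22$ | Constant | Corollary 3.2 |
| Geometrically regular, dimension above two | Constant | Theorem 3.3 |
| Any vertex-transitive graph | Constant exactly when transient | Theorem 3.4 |

*Table 1: Order of the trail detection threshold on bounded-degree networks.*

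### 3.4 Connected Anomalies at an Unknown Location

The *scan test* for a family of $k$-element sets rejects when $\max_{S\in\mathcal C}\sum_{v\in S}Y_v\ge\mu k/2$. On expanding networks, no test improves on it by more than a constant factor for small anomalies.

**Theorem 3.5.** *Let $G$ have $N\ge N_0(D,h)$ vertices, and suppose that $|\partial S|\ge h|S|^{21/22}$ whenever $|S|\le N/2$. Let $1\le k\le N^{1/1200}$. Let $\mathcal C$ be any family of connected $k$-vertex sets that contains all $k$-vertex paths. Then*

$$
c\sqrt{1+\frac{\log N}{k}}\ \le\ \mu^*\ \le\ C\sqrt{1+\frac{\log N}{k}},
$$

*where $c,C>0$ depend only on $D$ and $h$. The scan test attains the upper bound.*

The proof, in Appx. A.5, shows that thinning cannot shorten a typical walk too much. We have not optimized the exponent $1/1200$. Some polynomial restriction on $k$ is necessary, because the sum of all observations detects the anomaly once $\mu\gg\sqrt N/k$.

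## 4 Limitations of Hiding

In this section, we record two elementary obstructions that show what the assumptions above are needed for. Both are proved in Appx. A.6.

### 4.1 Recurrent Networks Cannot Hide a Trail

The following is the electrical form of the weighted-average test of [3].

**Proposition 4.1.** *Let $R$ be the effective resistance between $o$ and $V\setminus\Lambda$. Then $\mathrm{Risk}(\mu)\le e^{-\mu^2R/16}$, and so $\mu^*(\Lambda)\le4/\sqrt R$.*

On a recurrent graph, $R\to\infty$ as the region exhausts the graph. The recurrent grid $\mathbb Z^2$ satisfies (2) with $d=2$, and it has $|\partial S|\ge4|S|^{1/2}$. Thus Theorem 3.3 fails at $d=2$, and the exponent in Corollary 3.2 cannot be lowered to $1/2$.

### 4.2 Transience Is Not Enough without Symmetry

**Proposition 4.2.** *There is a transient tree of maximum degree three on which $\mu^*(B(o,n))=O(n^{-1/4})$.*

The tree has bounded resistance from its root, but it contains long corridors where a path has no choice. This is why Theorem 3.1 controls the walk from every starting vertex, and not only from the source.

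## 5 Related Works

**Detection in networks.** The trail problem and its reduction to path overlaps are due to [3]. Chatterjee and Zeitouni [8] extend the planar upper bound to an unknown source. General families of anomalous sets are studied in [1], and clusters in lattices and Euclidean networks in [2]. Tractable relaxations of the scan statistic are developed in [19, 22], and statistical-computational gaps for structures planted on edges in [9]. Berger and Peres [6] study the detection of infinite random paths, including on trees, and show that the trail of simple random walk on $\mathbb Z^d$ is detectable in every dimension.

**Unpredictable paths and percolation.** The closest works are the earlier constructions of EIT. Benjamini, Pemantle and Peres [4] established it for $\mathbb Z^3$, and Häggström and Mossel [13] refined their construction. Benjamini and Schramm [5] treated the Heisenberg group, which completes the transitive graphs of polynomial growth. For Cayley graphs of exponential growth, EIT follows from the subtree found by Lyons [17]. Raoufi and Yadin [20] used the method for groups that map onto $\mathbb Z$. Theorem 3.4 includes the general case of intermediate growth, and Theorems 3.1 and 3.3 need no group structure.

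By [4], EIT implies that percolation with parameter close to one has a transient infinite cluster. Existence of an infinite cluster was proved in [11] for isoperimetric dimension above four, and in [12] for uniformly transient graphs. Its transience on transient transitive graphs was proved in [14]. These arguments do not produce the overlap bound needed in (1).

**Techniques.** Measuring distance through hitting probabilities is the idea of the Green metric [7]. The passage from a uniform first moment to an exponential moment is Khas'minskii's lemma [16]. The proof of Theorem 3.3 uses an electrical analogue of Semmes' pencils of curves [21], and the coloring argument for dependent sums of [15]. Teixeira [23] used renormalization for percolation on general graphs of polynomial growth. To our knowledge, the simultaneous thinning in Lemma A.2 is new.

## 6 Conclusion

We have given size-independent minimax lower bounds for detecting paths and connected anomalies in general networks. For vertex-transitive graphs the answer is complete: a trail of constant strength can be hidden exactly when the random walk is transient. For geometrically regular networks, the critical dimension is two. For arbitrary networks, expansion with exponent $21/22$ suffices and exponent $1/2$ does not. The exponents in between remain open.

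## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Write $H=H(P)$ and fix

$$
\theta=\tfrac9{40},\qquad \sigma=2\theta+\tfrac1{10}=\tfrac{11}{20},\qquad \kappa=2H,\qquad K=4\kappa^{\theta+1/10},\qquad \delta_t=\kappa(t+1)^{-10}.
$$

Let $\tau_y=\inf\{t\ge0:X_t=y\}$ and $F(x,y)=\mathbb P_x(\tau_y<\infty)$, which is positive by irreducibility.

The definition of $H$ gives $\sum_{s\ge t}P^s(x,y)\le\delta_t$. In particular, the symmetric Green function $g=\sum_{t\ge0}P^t$ satisfies $1\le g(y,y)\le\kappa$. Since $F(x,y)=g(x,y)/g(y,y)$, we obtain

$$
F(x,y)\le\kappa F(y,x). \tag{3}
$$

The quantity $\mathbb E_xF(X_t,y)$ is the probability of visiting $y$ at some time $s\ge t$. Therefore

$$
\mathbb E_xF(X_t,y)\le\min\{F(x,y),\delta_t\}. \tag{4}
$$

We also use the following comparison with an integral, valid for $b>0$ and $p>1$:

$$
\sum_{t\ge0}\min\Big\{1,\Big(\frac b{t+1}\Big)^p\Big\}\le\frac{p}{p-1}\,b. \tag{5}
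$$

For a walk $\omega=(\omega_0,\dots,\omega_m)$ and a function $W$, write $W(\omega)=\sum_iW(\omega_i)$. Call $W:\Lambda\to(0,\infty)$ *admissible* if

$$
W(z)\ge F(z,x)^\theta\,W(x)\qquad\text{for all }z,x\in\Lambda. \tag{6}
$$

The constant function $1$ is admissible. By the strong Markov property, so is

$$
W_\Gamma(z)=\mathbb P_z(X\text{ visits }\Gamma)^\theta
$$

for every nonempty $\Gamma\subseteq\Lambda$.

**Lemma A.1 (Connectors).** *For all $z,x\in\Lambda$, there is a walk $\eta$ in $\Lambda$ from $z$ to $x$ such that every admissible $W$ satisfies*

$$
W(\eta)\le\tfrac K2\,F(z,x)^{-\theta-1/10}\,W(x).
$$

*Proof.* Put $f=F(z,x)$. The Markov property at time $t$, then Jensen's inequality and (4), give

$$
\begin{aligned}
\mathbb E_z\Big[\sum_{t=0}^{\tau_x}F(X_t,x)^{-\theta}\ \Big|\ \tau_x<\infty\Big]
&=\frac1f\sum_{t\ge0}\mathbb E_z\big[F(X_t,x)^{1-\theta};\ \tau_x\ge t\big]\\
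&\le\frac1f\sum_{t\ge0}\min\{f,\delta_t\}^{1-\theta}\\
&\le2\kappa^{1/10}f^{-\theta-1/10}.
\end{aligned}
$$

The last step is (5) with $b=(\kappa/f)^{1/10}$ and $p=10(1-\theta)>2$. Hence some walk $\eta$ from $z$ to $x$ satisfies

$$
\sum_iF(\eta_i,x)^{-\theta}\le2\kappa^{1/10}f^{-\theta-1/10}.
$$

This choice does not depend on $W$. By (6) and (3), every admissible $W$ satisfies

$$
W(v)\le F(x,v)^{-\theta}W(x)\le\kappa^\theta F(v,x)^{-\theta}W(x).
$$

Summing along $\eta$ proves the claim. ∎

Call a set $\Gamma\subseteq\Lambda$ *thin* if

$$
\#\{w\in\Gamma:F(w,x)\ge\varepsilon\}\le K\varepsilon^{-\sigma}\qquad\text{for all }x\in\Lambda\text{ and }\varepsilon>0.
$$

**Lemma A.2 (Thinning).** *For every finite walk $\omega$ in $\Lambda$, there is a thin path $\gamma$ with the same endpoints such that $W(\gamma)\le W(\omega)$ for all admissible $W$ simultaneously.*

*Proof.* Suppose that for some $x$ and $\varepsilon$, the index set $I=\{i:F(\omega_i,x)\ge\varepsilon\}$ has more than $K\varepsilon^{-\sigma}$ elements. Let $i_-=\min I$ and $i_+=\max I$. Replace the stretch $\omega_{i_-},\dots,\omega_{i_+}$ by the connector from $\omega_{i_-}$ to $x$, followed by the reversal of the connector from $\omega_{i_+}$ to $x$. The result is a walk with the same endpoints.

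Let $W$ be admissible. By (6), the removed weight is at least

$$
|I|\,\varepsilon^\theta W(x)>K\varepsilon^{-\theta-1/10}W(x).
$$

By Lemma A.1, the inserted weight is at most $K\varepsilon^{-\theta-1/10}W(x)$. So the replacement strictly decreases every admissible weight.

Taking $W\equiv1$ shows that the length decreases, so only finitely many replacements are possible. When none remains, the vertex set of the walk is thin. Erasing loops preserves thinness and increases no weight. ∎

**Lemma A.3 (Thin sets have bounded potential).** *If $\Gamma$ is nonempty and thin, then for every $x\in\Lambda$,*

$$
\mathbb E_x\sum_{t\ge0}W_\Gamma(X_t)\le\beta:=243\,H^{1/3}.
$$

*Proof.* By (3) and thinness, at most $K\kappa^\sigma\varepsilon^{-\sigma}$ vertices $w\in\Gamma$ satisfy $F(x,w)\ge\varepsilon$. Together with (4), this gives

$$
\begin{aligned}
\sum_{w\in\Gamma}\mathbb E_xF(X_t,w)&\le\int_0^{\delta_t}\#\{w\in\Gamma:F(x,w)\ge\varepsilon\}\,d\varepsilon\\
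&\le\frac{K\kappa^\sigma\delta_t^{1-\sigma}}{1-\sigma}\le9\,\kappa^{53/40}(t+1)^{-9/2}.
\end{aligned}
$$

Set $b=(9\kappa^{53/40})^{2/9}$, and note that $b\le3H^{1/3}$. Jensen's inequality and a union bound over $\Gamma$ yield

$$
\mathbb E_xW_\Gamma(X_t)\le\min\Big\{1,\sum_{w\in\Gamma}\mathbb E_xF(X_t,w)\Big\}^\theta\le\min\Big\{1,\Big(\frac b{t+1}\Big)^{81/80}\Big\}.
$$

By (5), the sum over $t$ is at most $81b\le\beta$. ∎

**Conclusion of the proof.** For each finite walk, fix one path given by Lemma A.2. Let $\gamma$ be the path assigned to the trajectory $X$.

Let $\Gamma$ be any fixed nonempty thin set. Since $W_\Gamma=1$ on $\Gamma$,

$$
|\gamma\cap\Gamma|\le W_\Gamma(\gamma)\le W_\Gamma(X).
$$

Applying the Markov property and Lemma A.3 successively, starting from the last time, gives for every integer $m\ge1$

$$
\mathbb E\,W_\Gamma(X)^m\le m!\sum_{t_1\le\dots\le t_m}\mathbb E\prod_{i=1}^mW_\Gamma(X_{t_i})\le m!\,\beta^m.
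$$

Thus $\mathbb E\,e^{\lambda|\gamma\cap\Gamma|}\le\sum_{m\ge0}(\lambda\beta)^m\le2$ for $\lambda=H^{-1/3}/500$.

An independent copy $\gamma'$ is always thin, so we may condition on it and take $\Gamma=\gamma'$. This proves dispersion. For the exit walk started at $o$, the path $\gamma$ is a trail, and (1) gives the bound on $\mu^*(\Lambda)$. ∎

### A.2 Proof of Corollary 3.2

We use the standard Nash argument (see [24]), in a form that also serves Theorem 3.5. Here we allow $\Lambda=V$ for finite $G$, in which case $P_\Lambda$ is stochastic.

**Lemma A.4.** *Let $m\in[1,\infty]$. If $|\partial S|\ge h|S|^{21/22}$ for all $S\subseteq\Lambda$ with $|S|\le m$, then*

$$
P_\Lambda^t(x,y)\le(352D^2/h^2)^{11}(t+1)^{-11}+4/m.
$$

*Proof.* Let $f=P_\Lambda^t(x,\cdot)$, extended by zero outside $\Lambda$, and let $u_t=\|f\|_2^2$. Then $\|f\|_1\le1$.

Suppose that $u_t\ge4/m$, and set $\tilde f=(f-u_t/4)_+$. Its support has at most $4/u_t\le m$ vertices. Also $\tilde f^2\ge f^2-u_tf/2$, so $\|\tilde f\|_2^2\ge u_t/2$. Applying the expansion hypothesis to the level sets of $\tilde f^2$, and then Cauchy–Schwarz, gives

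$$
h\,(u_t/4)^{1/22}\,\|\tilde f\|_2^2\le\sum_e|\nabla(\tilde f^2)(e)|\le\sqrt{2D}\,\|\tilde f\|_2\,\|\nabla f\|_2.
$$

Hence $\|\nabla f\|_2^2\ge h^2u_t^{12/11}/(8D)$. The spectrum of $P_\Lambda$ lies in $[0,1]$, so

$$
u_t-u_{t+1}\ge\langle f,(I-P_\Lambda)f\rangle=\frac{\|\nabla f\|_2^2}{2D}\ge a\,u_t^{12/11},\qquad a=\frac{h^2}{16D^2}\le1.
$$

By convexity, $u_{t+1}^{-1/11}\ge u_t^{-1/11}+a/11$. Since $u_0=1$ and $u_t$ is nonincreasing, for all $t$ we get

$$
u_t\le\max\{(1+at/11)^{-11},\,4/m\}.
$$

By Cauchy–Schwarz, $P_\Lambda^t(x,y)$ is at most this bound evaluated at $\lfloor t/2\rfloor$. Finally, $1+a\lfloor t/2\rfloor/11\ge a(t+1)/22$. ∎

Taking $m=\infty$ gives $H(P_\Lambda)\le(352D^2/h^2)^{11}$. The corollary now follows from Theorem 3.1. ∎

### A.3 Proof of Theorem 3.3

In this proof, $C$ denotes constants that depend only on $A$ and $d$. In particular, they do not depend on the scale ratio $M$ chosen below. By (2), degrees are at most $A$. Let $\nu_{x,r}$ be the uniform distribution on $B(x,r)$.

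**Step 1: Paths between distributions.** Let $\nu,\nu'$ be distributions on $B(x,r)$, with $r\ge1$. By (2), every $f$ satisfies

$$
|\langle f,\nu'-\nu\rangle|\le\sqrt A\,r\,\|\nu'-\nu\|_2\Big(\sum_{e\subseteq B(x,Ar)}|\nabla f(e)|^2\Big)^{1/2}.
$$

The Riesz representation theorem on the space of gradients gives a gradient flow $\phi$ in $B(x,Ar)$ with net inflow $\nu'-\nu$ and

$$
\|\phi\|_2^2\le Ar^2\|\nu'-\nu\|_2^2.
$$

A gradient flow is acyclic, so it decomposes into paths. This yields a random path, possibly a single vertex, whose start has law $\nu$, whose end has law $\nu'$, and which uses each edge $e$ with probability $|\phi(e)|$.

**Step 2: Routes between points.** Let $r$ be a power of two and let $u\in B(x,4r)$. Apply Step 1 to each consecutive pair in the list

$$
\nu_{u,1/2},\ \nu_{u,1},\ \nu_{u,2},\ \dots,\ \nu_{u,r},\ \nu_{x,r},
$$

whose first entry is the point mass at $u$. Index these legs by $s=1,2,4,\dots,2r$. Leg $s$ stays in $B(u,3As)$, and its edge probabilities $\phi_{u,s}$ satisfy $\|\phi_{u,s}\|_2^2\le Cs^{2-d}$. Sampling each leg conditionally on its start gives a walk from $u$ to a point with law $\nu_{x,r}$.

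For $u,u'\in B(x,4r)$, sample a point from $\nu_{x,r}$ and then sample both walks conditionally on ending there. Joining them gives a *route* from $u$ to $u'$ with center $x$. It stays in $B(x,9Ar)$.

Suppose now that $u$ is uniform on a ball of radius $r$. By Cauchy–Schwarz,

$$
(\mathbb E\phi_{u,s}(e))^2\le\mathbb P\big(e\subseteq B(u,3As)\big)\,\mathbb E\phi_{u,s}(e)^2\le C(s/r)^d\,\mathbb E\phi_{u,s}(e)^2.
$$

Thus $\|\mathbb E\phi_{u,s}\|_2\le Cs\,r^{-d/2}$. We sum over $s$. If each endpoint of a route is uniform on a ball of radius $r$, the probabilities $q(e)$ that the route uses $e$ therefore satisfy

$$
\|q\|_2^2\le Cr^{2-d}. \tag{7}
$$

**Step 3: The random path.** Let $M\ge2$ be a power of two and put $r_j=M^j$. Let $V_j$ be a maximal set containing $o$ whose points are at mutual distance at least $r_j$. In particular, $V_0=V$. Fix a nearest-point map $\pi_j:V\to V_j$, which moves each vertex by less than $r_j$. By (2), a ball of radius $\ell r_j$ contains at most $C(\ell+1)^d$ points of $V_j$.

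A *$j$-chain* is a sequence of distinct points of $V_j$ that starts at $o$ and has consecutive distances at most $3r_j$. Applying $\pi_j$ to a walk from $o$ and erasing loops gives a $j$-chain.

Choose $J\ge1$ with $\Lambda\subseteq B(o,r_J)$. Begin with the $J$-chain obtained from a fixed geodesic of length $6r_J$ starting at $o$. It has at most $C$ points. Given a $j$-chain $x_0,\dots,x_m$, refine it as follows.

1. Set $u_0=o$, and draw $u_i\sim\nu_{x_i,r_j}$ independently for $i\ge1$.
2. Using independent randomness for each $i\ge1$, join $u_{i-1}$ to $u_i$ by a route with center $x_i$ and $r=r_j$.
3. Concatenate the routes, apply $\pi_{j-1}$, and erase loops.

After $J$ refinements we have a path in $G$. The last point starts at distance at least $5r_J$ from $o$, and it moves by at most $\sum_{j=1}^J(r_j+r_{j-1})\le3r_J$ in total. So the path leaves $\Lambda$. Let $\gamma$ be the trail formed by its vertices before the first exit.

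**Step 4: Close pairs.** Run two independent copies of the construction. Call two points of $V_j$ *close* if their distance is at most $40Ar_j$. Let $Q_j$ count the close pairs with one point from each $j$-chain. Then $Q_J\le C$ and $|\gamma\cap\gamma'|\le Q_0$.

Condition on the two $j$-chains. Let $S_i$ be the image of the $i$th route under $\pi_{j-1}$, and define $S'_{i'}$ likewise for the second copy. We have $S_i\subseteq B(x_i,10Ar_j)$. Let $\xi_{ii'}$ count the close pairs in $S_i\times S'_{i'}$. If $\xi_{ii'}>0$, then

$$
\mathrm{dist}(x_i,x'_{i'})\le20Ar_j+40Ar_{j-1}\le40Ar_j.
$$

Consequently,

$$
Q_{j-1}\le\sum_{i,i'\ge1:\ x_i,\,x'_{i'}\text{ close}}\xi_{ii'},\qquad 0\le\xi_{ii'}\le b:=CM^d.
$$

Each index belongs to at most $C$ close pairs. So the terms with $i=1$ or $i'=1$ contribute at most $b':=Cb$.

Now let $i\ge2$, $s=r_{j-1}$ and $p(z)=\mathbb P(z\in S_i)$ for $z\in V_{j-1}$. If $z\in S_i$, the route meets $B(z,s)$. It then either starts in $B(z,2s)$ or uses at least $s$ distinct edges in that ball. Hence

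$$
p(z)\le\mathbb P\big(u_{i-1}\in B(z,2s)\big)+\frac1s\sum_{e\subseteq B(z,2s)}q(e).
$$

The balls $B(z,2s)$ have overlap at most $C$, and each contains at most $Cs^d$ edges. The first term is at most $CM^{-d}$, and its sum over $z$ is at most $C$. Applying Cauchy–Schwarz and (7) to the second term gives

$$
\sum_zp(z)^2\le CM^{-d}+Cs^{d-2}\|q\|_2^2\le CM^{2-d}.
$$

The same holds for $p'(z)=\mathbb P(z\in S'_{i'})$ when $i'\ge2$. The copies are independent, and each point is close to at most $C$ others. Therefore

$$
\mathbb E\,\xi_{ii'}\le C\big(\|p\|_2^2+\|p'\|_2^2\big)\le CM^{2-d}\qquad(i,i'\ge2).
$$

Since $d>2$, we can fix $M$ so that this is at most $1/4$.

**Step 5: Exponential moments.** The variables $\xi_{ii'}$ and $\xi_{ll'}$ use disjoint randomness unless $|i-l|\le1$ or $|i'-l'|\le1$. So the close pairs can be split into $\chi\le C$ classes, each consisting of independent variables.

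Let $0<\lambda\le1/(\chi b)$. Hölder's inequality across the classes, and $e^y\le1+2y$ on $[0,1]$, give

$$
\mathbb E\exp\Big(\lambda\sum\xi_{ii'}\Big)\le\prod\big(\mathbb E\,e^{\chi\lambda\xi_{ii'}}\big)^{1/\chi}\le\exp\Big(2\lambda\sum\mathbb E\,\xi_{ii'}\Big)\le e^{\lambda Q_j/2}.
$$

Here the sums and the product run over close pairs with $i,i'\ge2$. Thus

$$
\mathbb E\big[e^{\lambda Q_{j-1}}\mid j\text{-chains}\big]\le e^{\lambda b'+\lambda Q_j/2}.
$$

Applying this with $\lambda,\lambda/2,\lambda/4,\dots$ yields $\mathbb E\,e^{\lambda Q_0}\le e^{\lambda(2b'+C)}$. This is at most $2$ for a sufficiently small $\lambda$ depending only on $A$ and $d$. ∎

### A.4 Proof of Theorem 3.4

We use three published facts about an infinite, connected, vertex-transitive graph of finite degree. Write $v(r)=|B(o,r)|$.

- **(F1)** If $v(r)\le Cr^a$ for some $a,C$ and infinitely many integers $r$, then $v(r)\asymp r^d$ for an integer $d$. This is the Gromov–Trofimov theorem, in the form of [24, Theorem 5.11].
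- **(F2)** Every nonempty finite $S$ satisfies $|\partial S|\ge|S|/(2r)$, where $r$ is the least integer with $v(r)\ge2|S|$. See [10] and [18, Lemma 10.46].
- **(F3)** A transitive graph of polynomial growth is unimodular. That is, $\sum_wm(o,w)=\sum_um(u,o)$ for every automorphism-invariant function $m\ge0$ on pairs of vertices [18, Chapter 8].

**(1) implies (2).** We first find $\lambda>0$ such that every ball has a $\lambda$-dispersed trail.

Suppose that $\inf_{r\ge1}v(r)/r^{22}>0$. Then (F2) gives $|\partial S|\ge h|S|^{21/22}$ for some $h>0$ and all finite $S$, so Corollary 3.2 applies.

Otherwise, (F1) gives $v(r)\asymp r^d$. A graph of at most quadratic growth is recurrent by the Nash-Williams criterion [18], so $d\ge3$. To apply Theorem 3.3, we check the Poincaré inequality.

Join each ordered pair of vertices at distance at most $2r$ by a uniformly random geodesic. Let $m(u,w)$ be the expected number of these geodesics that start at $u$ and contain $w$. By (F3), the expected number passing through a given vertex is at most $(2r+1)v(2r)$. Geodesics between points of $B(x,r)$ stay in $B(x,2r)$. Cauchy–Schwarz along each geodesic gives

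$$
\begin{aligned}
\min_a\sum_{u\in B(x,r)}(f(u)-a)^2&=\frac1{2v(r)}\sum_{u,w\in B(x,r)}(f(u)-f(w))^2\\
&\le\frac{r(2r+1)\,v(2r)}{v(r)}\sum_{e\subseteq B(x,2r)}|\nabla f(e)|^2.
\end{aligned}
$$

So (2) holds, and Theorem 3.3 applies.

In both cases, the trail in $B(o,n)$ has at least $n+1$ vertices. Initial segments of a fixed length take finitely many values, so their laws converge along a diagonal subsequence. The limits define a random infinite path. Each of its initial segments is $\lambda$-dispersed, and monotone convergence shows that the whole path is too.

**(2) implies (3).** By transitivity, we may start the infinite path at $o$. Stop it just before its first exit from $B(o,n)$, and apply (1).

**(3) implies (1).** If $G$ is recurrent, the resistance from $o$ to the complement of $B(o,n)$ diverges. By Proposition 4.1, the threshold tends to zero, and so does the risk at each fixed $\mu>0$. This also proves the last assertion. ∎

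### A.5 Proof of Theorem 3.5

**Upper bound.** A connected $k$-vertex set is the range of a walk of $2(k-1)$ steps around a spanning tree. Hence $|\mathcal C|\le ND^{2k}$. By a union bound, the scan test has risk at most

$$
(|\mathcal C|+1)\,e^{-\mu^2k/8}. \tag{8}
$$

This gives the upper bound on $\mu^*$.

**Lower bound for $k\le\log N/(4\log D)$.** A ball of integer radius $r$ has at most $D^{r+1}$ vertices. So every vertex starts a geodesic with $k$ vertices. Fix one for each vertex, and choose the start uniformly at random. Two independent choices intersect with probability at most $D^{2k}/N\le N^{-1/2}$. This random path is therefore $\lambda$-dispersed with $\lambda=\log N/(2k)$, and (1) applies.

**Lower bound for larger $k$.** Now $1+\log N/k\le1+4\log D$, so a constant $\lambda$ suffices. Below, constants depend only on $D$ and $h$, and $N$ is large.

Let $T=N^{1/11}$ and consider the killed walk $P=(1-1/T)P_V$. Lemma A.4 with $m=N/2$ gives

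$$
H(P)\le C+\frac8N\sup_{t\ge0}\,(t+1)^{11}e^{-t/T}\le C'.
$$

Let $\gamma$ be the path constructed in Appx. A.1. It is $\lambda_0$-dispersed for a constant $\lambda_0>0$. We show that it has at least $k$ vertices with probability at least $1/6$.

Put $\ell=\lceil T^{99/100}\rceil$ and $\varepsilon=(3T)^{-2/\theta}/(4D\kappa)$. For fixed $t$, stop at the first time $t'\ge t+\ell$ with $F(X_{t'},X_t)\ge\varepsilon$. From there, the walk revisits $X_t$ with probability at least $\varepsilon$. By (4), such a time therefore exists with probability at most $\delta_\ell/\varepsilon$. Summed over $t\le2T$, these probabilities are at most

$$
C\,T^{1+80/9-99/10}=C\,T^{-1/90}.
$$

Also, $\mathbb P(T\le\zeta\le2T)\to e^{-1}-e^{-2}>1/5$. So with probability at least $1/6$,

$$
T\le\zeta\le2T,\qquad\text{and}\qquad F(X_{t'},X_t)<\varepsilon\ \text{ whenever }t+\ell\le t'\le\zeta. \tag{9}
$$

Assume (9). Then $X_0\ne X_\zeta$. For $v\in\gamma$, Lemma A.2 with $W=W_{\{v\}}$ gives

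$$
1\le\sum_{t\le\zeta}F(X_t,v)^\theta.
$$

We can therefore label $v$ by a time $t(v)$ with $F(X_{t(v)},v)\ge(3T)^{-1/\theta}$. We give the two endpoints the labels $0$ and $\zeta$. If $v,v'$ are consecutive on $\gamma$, in either order, then $F(v',v)\ge1/(4D)$. The strong Markov property and (3) give

$$
F(X_{t(v')},X_{t(v)})\ge F(X_{t(v')},v')\,F(v',v)\,F(v,X_{t(v)})\ge\varepsilon.
$$

By (9), consecutive labels differ by less than $\ell$. Hence

$$
|\gamma|\ge T/\ell\ge\tfrac12N^{1/1100}\ge k.
$$

Condition on (9) and keep the first $k$ vertices of $\gamma$. For two independent copies, the exponential moment of the overlap at $\lambda_0$ is at most $2\cdot6^2=72$. Since $72^{1/7}<2$, Jensen's inequality shows that this $k$-vertex path is $(\lambda_0/7)$-dispersed. Now apply (1). ∎

### A.6 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Let $\psi$ be the electrical potential that equals $1$ at $o$ and $0$ outside $\Lambda$, so that $\|\nabla\psi\|_2^2=1/R$. For $v\in\Lambda$, put

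$$
w(v)=\max_{u\sim v}|\psi(u)-\psi(v)|.
$$

Then $\|w\|_2^2\le2/R$. Along any trail followed by an exit edge, $\psi$ goes from $1$ to $0$. Hence $\sum_{v\in\gamma}w(v)\ge1$.

Reject when $\sum_vw(v)Y_v\ge\mu/2$. Each error probability is at most

$$
\tfrac12\exp\Big(-\frac{\mu^2}{8\|w\|_2^2}\Big)\le\tfrac12e^{-\mu^2R/16}.\qquad∎
$$

**Proposition 4.2.** In the rooted binary tree, replace each edge between generations $j-1$ and $j$ by a path of $j$ edges. The resistance from the root $o$ to infinity is $\sum_{j\ge1}j2^{-j}=2$, so the tree is transient.

The region $B(o,n)$ has at most $2^{\sqrt{2n}+1}$ trails, each with $n+1$ vertices. The scan bound (8) gives $\mu^*(B(o,n))=O(n^{-1/4})$. ∎
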